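\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage{times}

\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{The Soft Policy Gradient Theorem by Direct Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The soft policy gradient theorem (SPGT) gives the gradient of the entropy-regularized return. We prove it by one substitution. The claimed gradient is itself a value function, so the claimed first-order expansion of the return can be inserted into the Bellman equation of the perturbed policy. The first-order terms cancel, and the contraction inequality finishes the proof. The existence and the value of the gradient are obtained together. The proof uses no unrolling, matrix inversion, performance difference lemma or continuity of the state distribution. It covers discounted and undiscounted episodic problems, on finite or general state and action spaces.
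\end{abstract}

\section{Introduction}

Policy gradient methods train an agent by following the gradient of its expected return. They are practical because this gradient is an average over the states that the agent visits \cite{Williams,Sutton}. The same is true when the entropy of the policy is added to the reward. Liu, Gu and Liu \cite{Liu} call this fact the soft policy gradient theorem and build a family of on-policy algorithms on it. Shi, Song and Wu \cite{Shi} gave an equivalent formula earlier.

The usual proofs have two tasks. First, they derive an identity, by differentiating the Bellman equation or by comparing the returns of two policies. Second, they need a regularity statement: that the value function is differentiable in the parameter, or that the state distribution is continuous in it. The second task is often left implicit, but the first does not prove the theorem without it.

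In this paper we remove the second task. We write down the first-order expansion that the theorem predicts, and check that it solves the perturbed Bellman equation up to $o(|h|)$, where $h$ is the change of parameter. An approximate fixed point of a contraction is close to the true one, so the prediction is correct. Only the policy and its entropy are differentiated. The proof is Eqs.~(\ref{eq:step})--(\ref{eq:end}), and the facts it uses are derived in Section~\ref{sec:background}. The formula and the tools are known. Our contribution is the shorter route, which Section~\ref{sec:comparison} compares with earlier ones.

\section{Background}\label{sec:background}

\subsection{MDP}

A Markov decision process consists of
\begin{itemize}
\item a state space $\mathcal S$, with a start state $s_0$, and an action space $\mathcal A$;
\item transition probabilities $p(s'|s,a)$;
\item a bounded expected reward $r(s,a)$ and a discount factor $\gamma\in[0,1]$.
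\end{itemize}
Terminal states earn nothing and are left out of $\mathcal S$, so $\sum_{s'}p(s'|s,a)\le1$. We write sums, as in \cite{Liu}, and the reader may take both spaces to be finite. On general spaces the sums are integrals, all functions are measurable, and policies are densities with respect to a fixed $\sigma$-finite measure on $\mathcal A$. The proof is the same.

\subsection{Policy Gradient}

Fix a parameter $\theta\in\mathbb R^d$ and write $\pi=\pi_\theta$. The visitation measure and the on-policy distribution are
\[
\eta(s)=\sum_{k\ge0}\gamma^k\Pr(s_0\to s,k,\pi),\qquad \mu(s)=\eta(s)/Z,\qquad Z=\sum_s\eta(s).
\]
Policy gradient theorems express the gradient of the return as an average over $\mu$.

Their proofs fall into three main classes. The first differentiates the probability of a trajectory \cite{Williams}. The second differentiates the Bellman equation. The resulting recursion is unrolled in \cite{Sutton,Shi,Liu}, and the differentiation can be justified by the implicit function theorem \cite[Appendix E]{Lam}. The third passes to the limit in the performance difference lemma of Kakade and Langford \cite{KL}. Short proofs of this kind are given by Bhandari and Russo \cite{BR} and, for average reward, by Arda and Eryilmaz \cite[Appendix B.3]{Arda}. Kerimkulov et al.\ \cite{Kerimkulov} treat entropy regularization on general spaces, and Lee and Ryu \cite{LeeRyu} treat undiscounted finite problems without it.

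\subsection{Maximum Entropy Reinforcement Learning}

Let $\pi_h=\pi_{\theta+h}$, with entropy $H_h(s)=-\sum_a\pi_h(a|s)\log\pi_h(a|s)$. We drop the subscript when $h=0$, and all gradients are taken at $\theta$. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $h\to0$ and are uniform in $s$. The hypotheses are implicit in \cite{Liu}. We use the following.
\begin{itemize}
\item[(A1)] Either $\gamma<1$, or $\gamma=1$ and the expected length $\ell(s)$ of an episode started at $s$ under $\pi$ is bounded.
\item[(A2)] The functions $H$, $\nabla H$ and $\sum_a|\nabla\pi|$ of $s$ are bounded, and
\[
\sum_a|\pi_h-\pi-h\cdot\nabla\pi|=o(|h|),\qquad H_h-H-h\cdot\nabla H=o(|h|).
\]
\end{itemize}
In a finite MDP, (A2) says only that the policy and its entropy are differentiable at $\theta$. Likewise, (A1) with $\gamma=1$ says only that episodes end almost surely: for some $m$ the chance of surviving $m$ steps is then at most $1/2$ from every state, so $\ell\le2m$.

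For a temperature $\alpha\ge0$ and a bounded function $u$ on $\mathcal S$, put
\[
c_h(s)=\sum_a\pi_h(a|s)r(s,a)+\alpha H_h(s),\qquad
P_hu(s)=\gamma\sum_a\pi_h(a|s)\sum_{s'}p(s'|s,a)u(s').
\]
The soft Bellman operator is $T_hu=c_h+P_hu$. For small $h$ we have
\begin{equation}\label{eq:P}
|P_hu-Pu|\le O(|h|)\sup|u|,\qquad \|P_hu\|\le\kappa\|u\|\quad\text{with a fixed }\kappa<1.
\end{equation}
The first bound holds because $\sum_a|\pi_h-\pi|=O(|h|)$. For $\gamma<1$, the second holds with the supremum norm and $\kappa=\gamma$. For $\gamma=1$, use the equivalent norm $\|u\|=\sup|u|/\ell$, as in \cite[Chapter 2]{BT}. Since $\ell=1+P\ell$, for small $h$ we have $P_h\ell\le\ell-\frac12\le\kappa\ell$ with $\kappa=1-1/(2\sup\ell)$, which gives the bound.

The soft value function $v_h=\sum_{k\ge0}P_h^kc_h$ is therefore bounded, and splitting off the first term gives the Bellman equation $v_h=T_hv_h$. The objective is $J(\theta+h)=v_h(s_0)$. As in \cite{Liu}, the action value includes the current entropy:
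\begin{equation}\label{eq:q}
q(s,a)=r(s,a)+\alpha H(s)+\gamma\sum_{s'}p(s'|s,a)v(s'),\qquad v(s)=\sum_a\pi(a|s)q(s,a).
\end{equation}

\section{The Soft Policy Gradient Theorem}

Let $w=\sum_{k\ge0}P^kg$ be the value function of $\pi$ for the bounded vector reward
\[
g(s)=\sum_aq(s,a)\nabla\pi(a|s)+\alpha\nabla H(s).
\]
Thus $w$ is bounded, $w=g+Pw$, and $w(s_0)=\sum_s\eta(s)g(s)$ is the claimed gradient.

By Eq.~(\ref{eq:q}) and (A2),
\begin{equation}\label{eq:step}
T_hv=v+\sum_a(\pi_h-\pi)q+\alpha(H_h-H)=v+h\cdot g+o(|h|).
\end{equation}
Now substitute $v+h\cdot w$ into $T_h$. Since $P_hw=Pw+O(|h|)$,
\begin{equation}\label{eq:sub}
T_h(v+h\cdot w)=v+h\cdot(g+P_hw)+o(|h|)=v+h\cdot w+o(|h|).
\end{equation}
Subtract this from $T_hv_h=v_h$. The bounded function $u_h=v_h-v-h\cdot w$ satisfies $u_h=P_hu_h+o(|h|)$, so
\begin{equation}\label{eq:end}
\|u_h\|\le\kappa\|u_h\|+o(|h|),\qquad\text{that is,}\qquad v_h=v+h\cdot w+o(|h|).
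\end{equation}
By the definition of the derivative, $J$ is differentiable at $\theta$ with gradient $w(s_0)$.

For the second form of the theorem, note that $\sum_a\nabla\pi=0$, by (A2) and $\sum_a\pi_h=1$. Differentiating the entropy term by term then gives
\begin{equation}\label{eq:H}
\nabla H=-\sum_a(1+\log\pi)\nabla\pi=-\sum_a\log\pi\,\nabla\pi .
\end{equation}
We have arrived at the following statement.

\begin{theorem}[SPGT]
Under (A1) and (A2), $J$ is differentiable at $\theta$, and
\begin{align}
\nabla J(\theta)&=Z\sum_s\mu(s)\Big[\sum_aq(s,a)\nabla\pi(a|s)+\alpha\nabla H(s)\Big]\label{eq:first}\\
&=Z\sum_s\mu(s)\sum_a\big[q(s,a)-\alpha\log\pi(a|s)\big]\nabla\pi(a|s).\label{eq:second}
\end{align}
For infinite $\mathcal A$, the second equality assumes that $\pi>0$ and that the entropy can be differentiated under the sum.
\end{theorem}

The constant of proportionality $Z$ is the expected discounted episode length. Since Eq.~(\ref{eq:end}) is uniform in the state, the start state may also be random.

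In \cite{Liu}, the term $\alpha\nabla H$ of the first form is printed inside the sum over actions. It is to be counted once per state. The derivation there first carries it with the weight $\pi(a|s)$, and the second form there is exactly Eq.~(\ref{eq:second}).

For finite $\mathcal A$, actions with $\pi(a|s)=0$ are allowed, and are omitted from Eqs.~(\ref{eq:H}) and (\ref{eq:second}). Their probabilities are minimal at $\theta$ and so have zero gradient. Their joint contribution to the entropy is also minimal at $\theta$. It is differentiable, being the entropy minus the remaining terms, so its gradient is zero as well.

The proof is now complete. The next two subsections are complements.

\subsection{The Reparametrized Form}

Consider a Gaussian policy with mean $m_\vartheta(s)$ and standard deviation $\sigma_\vartheta(s)$. Suppose that $m_\vartheta$ and $\log\sigma_\vartheta$ are $C^2$ in $\vartheta$, and that they and their first two derivatives are bounded uniformly in $s$ and in $\vartheta$ near $\theta$. Then the first two derivatives of $\pi_\vartheta$ and of $\pi_\vartheta\log\pi_\vartheta$ are bounded by $Ce^{-ba^2}$ for fixed $C,b>0$. Taylor's formula gives (A2), and the entropy can be differentiated under the integral. So both forms of the theorem apply.

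With $q$ held fixed, $g(s)$ is the gradient at $\vartheta=\theta$ of $\sum_a\pi_\vartheta(a|s)[q(s,a)-\alpha\log\pi_\vartheta(a|s)]$. The change of variables $a=a_\vartheta:=m_\vartheta(s)+\sigma_\vartheta(s)\epsilon$ therefore gives
\[
\nabla J(\theta)=Z\sum_s\mu(s)\,\nabla_\vartheta\,\E_{\epsilon\sim\mathcal N(0,1)}\big[q(s,a_\vartheta)-\alpha\log\pi_\vartheta(a_\vartheta|s)\big]\Big|_{\vartheta=\theta}.
\]
At each state this is the policy update of soft actor-critic \cite{SAC1} with an exact critic. It is the identity behind the statement SDDPG = SAC1 in \cite{Liu}.

\subsection{Uniformity on Infinite State Spaces}

On an infinite state space, some uniformity in $s$ is necessary. Take $\gamma=1$. At $s_0$ use a fixed policy, and move to state $n\ge1$ with probability $2^{-n}$. There, two actions pay $1$ and $0$ and end the episode. Give the first action probability $\frac12+\delta\varphi(2^n\theta)$, where $\varphi:\mathbb R\to[0,1]$ is smooth, vanishes near $0$, and equals $1$ outside $(-1,1)$. For small $\delta>0$, the soft value of state $n$ is strictly increasing in this probability on $[\frac12,\frac12+\delta]$. Hence, for some $b>0$ and all $|\theta|<1$,
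\[
J(\theta)-J(0)\ge b\sum_{n:\,2^n|\theta|\ge1}2^{-n}\ge b|\theta| .
\]
Every $\nabla\pi$ and $\nabla H$ vanishes at $\theta=0$, so the formula fails.

A uniform Lipschitz bound is enough, however. Suppose that $H$ is bounded and $\sum_a|\pi_h-\pi|+|H_h-H|=O(|h|)$ uniformly, while the expansions in (A2) hold only pointwise, for $\eta$-almost every $s$. Set $g=0$ at the other states. Then $g$ is bounded and Eq.~(\ref{eq:P}) still holds. The error $e_h$ in Eq.~(\ref{eq:sub}) is $O(|h|)$ uniformly and $o(|h|)$ almost everywhere. From $u_h=P_hu_h+e_h$ we get $\|u_h\|=O(|h|)$, and so $u_h=Pu_h+e_h+O(|h|^2)$. Iterating this equation and using bounded convergence,
\[
u_h(s_0)=\sum_s\eta(s)e_h(s)+O(|h|^2)=o(|h|).
\]
So the theorem holds under this weaker hypothesis too.

\section{Comparison with Earlier Proofs}\label{sec:comparison}

Table~\ref{tab:proofs} lists what each proof must establish beyond the definitions, the Bellman equation and the one-step bounds in Eq.~(\ref{eq:P}).

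\begin{table}[ht]
\centering
\caption{The steps of a complete proof.}\label{tab:proofs}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Method & Computation & Separate regularity step\\
\midrule
Likelihood ratio & score identity, removal of past rewards & exchange of $\nabla$ and trajectory sum\\
Unrolling & recursion for $\nabla v$, iterated & existence and boundedness of $\nabla v$\\
Implicit differentiation & linear equation for $\nabla v$, inverted & differentiability of $(I-P_h)^{-1}$\\
Performance difference & telescoping identity, then a limit & continuity of $\eta$ (or $q$) in $\theta$\\
Substitution & Eqs.~(\ref{eq:step})--(\ref{eq:end}) & none\\
\bottomrule
\end{tabular}
\end{table}

The shortest earlier proofs that we know are those in the third and fourth rows. Implicit differentiation is brief in a finite MDP, but it obtains the existence of the gradient from Cramer's rule or the implicit function theorem. On general spaces it calls on differential calculus in Banach spaces. Substitution takes about as many lines as the formal computation in that proof, and needs none of these results.

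The performance difference proof amounts to stopping at Eq.~(\ref{eq:step}), that is, to using $v$ as the trial solution. The residual $h\cdot g$ is then of first order. It has to be summed exactly along the perturbed chain, which is the performance difference lemma. One must then show that the visitation measure of that chain converges to $\eta$, which takes a second estimate such as \cite[Lemma A.4]{Kerimkulov}. The correction $h\cdot w$ cancels the first-order residual, and the single inequality in Eq.~(\ref{eq:end}) replaces both lemmas.

The ingredients have earlier sources. The equation $w=g+Pw$ is the recursion that \cite{Sutton,Shi,Liu} derive for $\nabla v$; here it holds by the definition of $w$, before $\nabla v$ is known to exist. Eq.~(\ref{eq:end}) is the standard Bellman residual bound \cite[Section 2.1]{Bertsekas}, which Milz, Shapiro and Zhou \cite[Appendix C]{Milz} use in a related sensitivity argument for optimal control. Verifying a candidate derivative is also the classical way to differentiate the fixed point of a contraction \cite[Chapter 2]{ChowHale}. We have not seen the policy gradient theorem, soft or ordinary, proved by this substitution.

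\section{Conclusion}

The soft policy gradient theorem says that the gradient of the value function is the value function of the one-step gradient $g$. In this form it can be checked directly in the Bellman equation. For bounded rewards, the check proves differentiability and the formula of Liu, Gu and Liu together, with the exact constant, for discounted and episodic problems alike.

\end{document}
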